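\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\spnewtheorem{myclaim}{Claim}{\itshape}{\rmfamily}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\intcone}{int.cone}
\DeclareMathOperator{\lin}{span}

\begin{document}

\title{Sensitivity and Proximity of Polytopish Integer Linear Programs:
A Characterization and Polynomial Bounds for Edge Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sensitivity and Proximity of Polytopish ILPs}
\institute{}
\maketitle

\begin{abstract}
An Integer Linear Program (ILP) is \emph{polytopish} if its columns are the
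integral points of a polytope. Berndt, Jansen, and Lassota constructed such
programs with $d$ rows and entries at most $\Delta$ whose sensitivity and
proximity are $\Delta^{\Omega(d)}$. We ask which polytopes behave in this way.

For non-negative matrices and the zero objective, the setting of their
examples, there are exactly two causes: a steep facet of the column cone, or a
finite group of large diameter between two consecutive faces. The
$\ell_1$-sensitivity of every such matrix is polynomially equivalent to the
larger of these two parameters, up to factors polynomial in $d$ and $\Delta$.

We apply this to the matching polytope, from which the Petersen gadget of
Berndt et al.\ is taken. Its configuration ILP is the NP-hard problem of
coloring the edges of a multigraph with as few colors as possible. We show that
its sensitivity and proximity are polynomial in the number of vertices,
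regardless of the edge multiplicities, whereas the general bounds are
exponential. It also follows that the toric ideal of every matching polytope is
generated in polynomial degree.
\end{abstract}

\section{Introduction}

Many algorithms solve an integer program by repairing a solution they already
have, either one for a slightly different input or one of the linear
relaxation. Two measures describe the cost of such a repair. Consider the ILP
$\min\{c^\top x\mid Ax=b,\ x\ge 0 \text{ integral}\}$, where $A$ is an integral
matrix with $d$ rows, rank $d$, and largest absolute entry $\Delta$. We call
$b$ \emph{feasible} if the ILP has a solution.

The \emph{sensitivity} $\sens(A,b,b',c)$ is the largest $\ell_1$-distance from
an optimal solution for $b$ to the nearest optimal solution for $b'$. It bounds
how much an online algorithm has to rebuild when its input
changes~\cite{SSS}. The \emph{proximity} $\prox(A,b,c)$ is the largest
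$\ell_1$-distance from an optimal vertex of the relaxation to the nearest
optimal integral solution. For the zero objective we write
\[
 \sens(A)=\sup_{b\ne b'}\frac{\sens(A,b,b',0)}{\norm{b-b'}_\infty},
 \qquad \prox(A)=\sup_b\ \prox(A,b,0),
\]
where $b$ and $b'$ range over the feasible right-hand sides.

Cook et al.~\cite{CGST} bounded both measures in terms of the subdeterminants
of $A$. In terms of $d$ and $\Delta$, the following is known.

\begin{proposition}[Eisenbrand and Weismantel~\cite{EW}]
If the ILP has an optimal solution, then $\prox(A,b,c)\le d(2d\Delta+1)^d$.
\end{proposition}

Berndt, Jansen, and Lassota showed that exponential growth persists for
\emph{polytopish} ILPs, whose columns are all the integral points of a polytope.

\begin{proposition}[Theorems 1 and 2 in~\cite{BJL}]
For every $\Delta\ge2$, there are non-negative polytopish matrices with
arbitrarily many rows $d$ and $\sens(A)\ge\Delta^{\Omega(d)}$. The same holds
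for $\prox(A)$.
\end{proposition}

This settles the worst case over all polytopes. An application, however, comes
with a polytope of its own, and that polytope typically has many integral
points and huge subdeterminants. We therefore ask:
\begin{quote}
\emph{Which polytopes make their ILP sensitive?}
\end{quote}

The answer involves two parameters. From now on, the columns of $A$ form a set
$S\subseteq\Z_{\ge0}^d\setminus\{0\}$ that spans $\R^d$. For $F\subseteq S$,
let $L(F)$, $\cone(F)$, and $\intcone(F)$ be the sets of integral,
non-negative, and non-negative integral combinations of $F$. A \emph{face} is
the set of all columns in some face of $\cone(S)$; the empty set is one. A
\emph{facet} of a face $F$ is a face $F'\subset F$ whose rank is smaller by
one. Sums of columns may contain repetitions.

\begin{description}
\item[Steepness.] Scale the inner normal $a$ of each facet of $\cone(S)$ so
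that the smallest positive value of $a^\top p$ over $p\in S$ is $1$. Let $\cN$
be the set of these normals, and put $\phi(A)=\max_{a\in\cN}\norm{a}_1$.
\item[Group diameter.] Let $F$ be a non-empty face, $F'$ a facet of $F$, and
$p\in F$ a column farthest from $\lin(F')$. The group
\[
 \Gamma(F,F',p)=L(F)/L(F'\cup\{p\})
\]
is finite. Let $\kappa(A)$ be the least number such that, for all these
triples, every element of the group is represented by a sum of at most
$\kappa(A)$ columns of $F$.
\end{description}

It is not hard to see that a large value of either parameter forces a large
sensitivity. Our main result is that nothing else does. It holds whether or not
the matrix is polytopish.

\begin{restatable}{theorem}{thmsens}\label{t:sens}
Every matrix $A$ as above satisfies, with $\phi=\phi(A)$ and $\kappa=\kappa(A)$,
\[
 \max\Big\{\phi,\ \frac{\kappa}{d\Delta}\Big\}\ \le\ \sens(A)\ \le\
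 64\,d^5\Delta^4\phi^3(\kappa+d).
\]
\end{restatable}

\begin{restatable}{theorem}{thmprox}\label{t:prox}
Every matrix $A$ as above satisfies
$\kappa\le\prox(A)\le 64\,d^5\Delta^4\phi^3(\kappa+d)$.
\end{restatable}

Thus a family of polytopes has sensitivity polynomial in $d\Delta$ if and only
if both $\phi$ and $\kappa$ are polynomial in $d\Delta$. Neither parameter can
be omitted. The gain over subdeterminants is that a determinant measures the
\emph{order} of a group, while only the \emph{diameter} matters. For example,
$(\Z/2\Z)^d$ has order $2^d$ but diameter at most $d$.

\paragraph*{Polytopish ILPs and Edge Coloring}
The proximity example of~\cite{BJL} has two parts. The six perfect matchings of
the Petersen graph create a small gap between fractional and integral
solutions, and a bidiagonal chain multiplies this gap by $\Delta$ again and
again. The first part belongs to a well-known polytopish ILP. Let $G=(V,E)$ be
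a simple graph with $n$ vertices, $m\ge1$ edges, and no isolated vertex. We
identify matchings with their incidence vectors, which are the integral points
of the matching polytope. Let $A_G$ have these vectors as columns. The
\emph{edge coloring ILP}
\[
 \min\ \norm{x}_1 \quad\text{s.\,t.}\quad \sum_{M}x_M M=b,\quad
 x\ge0\text{ integral}
\]
asks for an optimal edge coloring of the multigraph with $b_e$ copies of each
edge $e$. The multiplicities, and hence the number of colors, can be
arbitrarily large compared to $n$.

This problem is NP-hard~\cite{Holyer}, so one might expect that matchings can
simulate the chain as well. We show that they cannot.

\begin{restatable}{theorem}{thmedgesens}\label{t:edgesens}
For every graph $G$ and all $b,b'\in\Z^E_{\ge0}$,
\[
 \sens(A_G,b,b',\one)\le 2(m+1)^5n^3+3(m+1)n\norm{b-b'}_1 .
\]
For every odd $n\ge7$, there is an instance with $\norm{b-b'}_1=1$ and
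sensitivity at least $n-1$.
\end{restatable}

\begin{restatable}{theorem}{thmedgeprox}\label{t:edgeprox}
For every graph $G$ and all $b\in\Z^E_{\ge0}$, we have
$\prox(A_G,b,\one)=O(m^5n^3)$. Moreover, every optimal fractional solution,
vertex or not, has $\ell_\infty$-distance $O(m^5n^3)$ from an optimal integral
solution.
\end{restatable}

In particular, after an edge is inserted or deleted, \emph{any} optimal
coloring can be made optimal again by recoloring $n^{O(1)}$ edges. The upper
bounds of Theorems~\ref{t:edgesens} and~\ref{t:edgeprox} also cover the
$\ell_\infty$-definitions used in~\cite{BJL}. They depend on the objective:
with a different one, the same matrices can have sensitivity $2^{\Omega(m)}$
(Remark~\ref{r:objective}). They assert the existence of a nearby optimum and
give no efficient way to find it. We also leave open the best exponents in all
four theorems.

\paragraph*{Related Work}
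The bounds of Cook et al.\ have been sharpened repeatedly,
see~\cite{CKPW,EW,KX,LPSX}. These results are stated in terms of entries or
subdeterminants and hold for all objectives. For edge coloring they give
$m^{O(m)}$, and we know of no earlier subexponential bound. Structure theorems
for polytopish ILPs~\cite{GR,JK} show that some optimal solution has a special
form, with parameters at least exponential in $d$. They do not bound its
distance from a prescribed solution.

The groups $\Gamma$ are relatives of those in Gomory's group
relaxations~\cite{Gomory,HT}. It is classical that lattice points deep inside
$\cone(S)$ are feasible~\cite{Khovanskii}. The required depth has been bounded
by determinants under the name \emph{diagonal Frobenius number}~\cite{AH,GMP}.
Katth\"an~\cite{Katthaen} showed that the infeasible lattice points in the cone
form finitely many families parallel to faces. Claims~\ref{c:reserve}
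and~\ref{c:deep} are quantitative statements in this spirit that avoid
determinants. Claim~\ref{c:peel} is an integral analogue of a lemma of Garber
and Hazan~\cite{GH}, who used facet slacks to compare convex combinations
representing nearby points.

For matchings we rely on theorems of Edmonds~\cite{Edmonds} and
Lov\'asz~\cite{Lovasz}, and on the standard techniques of doubling a graph and
gluing along odd cuts~\cite{Schrijver}. The Goldberg--Seymour
theorem~\cite{CJZ} determines the chromatic index up to one color. Our results
concern exact optima and do not use it. Work on recourse in dynamic edge
coloring, such as~\cite{SK}, also allows extra colors. Mori et
al.~\cite{MMOT} conjectured that toric ideals of matching polytopes are
generated in degree at most four, and a recent preprint~\cite{Wheels} shows
that the degrees are unbounded. Corollary~\ref{cor:toric} complements this with
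a polynomial upper bound.

\section{Sensitivity of ILPs}
We prove Theorem~\ref{t:sens} first. Afterwards, we estimate the parameters of
the matching polytope and derive Theorem~\ref{t:edgesens}.

\subsection{Sensitivity of General ILPs}
We use three standard properties of a face $F$.
\begin{enumerate}
\item[(F1)] A vector $u\in\lin(F)$ lies in $\cone(F)$ if and only if
$a^\top u\ge0$ for all $a\in\cN$.
\item[(F2)] If a sum of vectors from $\cone(S)$ lies in $\cone(F)$, then so
does every summand.
\item[(F3)] If $a\in\cN$ does not vanish on $F$, then
$\{q\in F\mid a^\top q=0\}$ is a face of smaller rank. Every facet of $F$ has
this form.
\end{enumerate}
Fix an integer $\rho$ with $a^\top q\le\rho$ for all $a\in\cN$ and $q\in S$.
Each value $a^\top q$ is then either $0$ or in $[1,\rho]$. Define
\[
 D=d^2\rho(\kappa+d),\qquad R=2d^2\rho^2D=2d^4\rho^3(\kappa+d).
\]

The plan for the upper bound is as follows. Each face has a small reserve of
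columns that makes every lattice point in its cone feasible. Every feasible
right-hand side consists of such a reserve, a lattice point in the cone of the
same face, and a few further columns. Once the reserve and these columns are
set aside, it suffices to fit most of the old solution into the rest
\emph{fractionally}.

\begin{myclaim}\label{c:reserve}
For each face $F$, there is a sum $r_F$ of at most $D$ columns of $F$ such that
$r_F+u\in\intcone(F)$ for all $u\in\cone(F)\cap L(F)$.
\end{myclaim}
\begin{proof}
By induction on the rank $j$ of $F$, we construct $r_F$ from at most
$jd\rho(\kappa+d)$ columns. Put $r_\emptyset=0$. For $j\ge1$, choose a facet
$F'$ of $F$ and a column $p\in F$ farthest from $\lin(F')$. Let $g$ be the sum
of $j-1$ linearly independent columns of $F'$, and set
\[
 r_F=r_{F'}+\kappa p+\rho(\kappa+d)\,g .
\]
This adds at most $\kappa+(d-1)\rho(\kappa+d)\le d\rho(\kappa+d)$ columns.

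Let $u\in\cone(F)\cap L(F)$. By Carath\'eodory's theorem, $u=u_0+f$, where
$u_0\in\intcone(F)$ and $f$ is a combination of at most $d$ columns of $F$ with
coefficients in $[0,1)$. Since $f\in L(F)$, the definition of $\kappa$ yields
\[
 f=v+tp+w,
\]
where $v$ is a sum of at most $\kappa$ columns of $F$, $t\in\Z$, and
$w\in L(F')$. Let $\eta$ be the linear function on $\lin(F)$ that vanishes on
$F'$ and has $\eta(p)=1$. By the choice of $p$, it maps $F$ into $[0,1]$. Hence
$t=\eta(f)-\eta(v)\in[-\kappa,d]$. For every $a\in\cN$, we get
\[
 a^\top w=a^\top f-a^\top v-t\,a^\top p\ \ge\ -\rho(\kappa+d).
\]
Consider $w'=w+\rho(\kappa+d)g\in L(F')$. If $a$ vanishes on $F'$, then
$a^\top w'=0$. Otherwise $a^\top g\ge1$, because the summands of $g$ span
$\lin(F')$, and so $a^\top w'\ge0$. By (F1), $w'\in\cone(F')$. The induction
hypothesis gives $r_{F'}+w'\in\intcone(F')$. Therefore
\[
 r_F+u=u_0+v+(\kappa+t)p+(r_{F'}+w')
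\]
lies in $\intcone(F)$. \qed
\end{proof}

\begin{myclaim}\label{c:deep}
Every feasible $b'$ can be written as $b'=s+r_F+u$, where $F$ is a face, $s$ is
a sum of at most $d\rho D$ columns, and $u\in\cone(F)\cap L(F)$.
\end{myclaim}
\begin{proof}
Fix a representation of $b'$ as a sum of columns. For a face $F$, let $b'_F$ be
the sum of the summands that lie in $F$. Start with $F=S$. As long as some
$a\in\cN$ does not vanish on $F$ and satisfies $a^\top b'_F<\rho D$, replace
$F$ by $\{q\in F\mid a^\top q=0\}$. Every summand lost in this step contributes
at least $1$ to $a^\top b'_F$, so fewer than $\rho D$ are lost. By (F3), there
are at most $d$ steps.

For the final face $F$, put $s=b'-b'_F$ and $u=b'_F-r_F\in L(F)$. Each
$a\in\cN$ either vanishes on $F$ or satisfies
$a^\top b'_F\ge\rho D\ge a^\top r_F$. Thus $u\in\cone(F)$ by (F1). \qed
\end{proof}

\begin{myclaim}\label{c:peel}
Let $x\in\Z^S_{\ge0}$, $u\in\cone(S)$, and $\tau\in\Z_{\ge0}$ satisfy
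$a^\top(Ax-u)\le\tau$ for all $a\in\cN$. Then there is an integral $x'$ with
$0\le x'\le x$, $\norm{x-x'}_1\le d\tau$, and $u-Ax'\in\cone(S)$.
\end{myclaim}
\begin{proof}
Starting from $x$, repeat the following $\tau$ times: choose a maximal linearly
independent set of columns in the current support, and decrease their variables
by one. The result $x'$ satisfies $\norm{x-x'}_1\le d\tau$.

Let $a\in\cN$. If $a$ vanishes on the support of $x'$, then
$a^\top(u-Ax')=a^\top u\ge0$. Otherwise, in every round $a$ was non-zero on the
current support, and hence on one of the chosen columns. Then
$a^\top Ax'\le a^\top Ax-\tau\le a^\top u$. \qed
\end{proof}

The next claim is the source of all our upper bounds. We write $v^+$ for the
componentwise positive part of $v$. Thus $\norm{(x-y)^+}_1$ counts the columns
given up in passing from $x$ to $y$.

\begin{myclaim}\label{c:repair}
Let $x\in\Z^S_{\ge0}$, let $b'$ be feasible, and let $\sigma\in\Z_{\ge0}$
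satisfy $a^\top(Ax-b')\le\sigma$ for all $a\in\cN$. Then there is
$y\in\Z^S_{\ge0}$ with $Ay=b'$ and $\norm{(x-y)^+}_1\le d\sigma+R$.
\end{myclaim}
\begin{proof}
Write $b'=s+r_F+u$ as in Claim~\ref{c:deep}. The vector $s+r_F$ is a sum of at
most $2d\rho D$ columns. Hence
$a^\top(Ax-u)\le\tau:=\sigma+2d\rho^2D$ for all $a\in\cN$. Claim~\ref{c:peel}
gives $x'\le x$ with $\norm{x-x'}_1\le d\tau=d\sigma+R$ and
$u-Ax'\in\cone(S)$.

Since $u\in\cone(F)$, property (F2) shows that $u-Ax'\in\cone(F)$ and that $x'$
is supported on $F$. In particular, $u-Ax'\in L(F)$. By Claim~\ref{c:reserve},
\[
 b'-Ax'=s+\bigl(r_F+(u-Ax')\bigr)
\]
is a sum of columns. Adding these columns to $x'$ yields a solution $y\ge x'$
for~$b'$. \qed
\end{proof}

For all $x,y\in\R^S$, we have $A(y-x)^+=A(x-y)^++(Ay-Ax)$. The columns are
non-negative, and their $\ell_1$-norms lie in $[1,d\Delta]$. So
$\norm{(y-x)^+}_1\le d\Delta\norm{(x-y)^+}_1+\norm{Ax-Ay}_1$, which implies
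\begin{equation}\label{e:twosided}
 \norm{x-y}_1\le 2d\Delta\norm{(x-y)^+}_1+d\norm{Ax-Ay}_\infty .
\end{equation}

One more claim is needed for the lower bounds.

\begin{myclaim}\label{c:group}
There are a linearly independent set $B\subseteq S$ and a vector
$z\in\R^S_{\ge0}$ supported on $B$ such that $Az$ is feasible and every
integral solution $y$ for $Az$ has $\sum_{q\notin B}y_q\ge\kappa$.
\end{myclaim}
\begin{proof}
Choose a triple $(F,F',p)$ and a sum $v$ of $\kappa$ columns of $F$ whose class
in $\Gamma(F,F',p)$ contains no shorter such sum. Let
$B\subseteq F'\cup\{p\}$ be a basis of $\lin(F)$. For a large integer $N$, the
feasible vector $v+N\sum_{q\in B}q$ equals $Az$ for some $z\ge0$ supported
on~$B$. By (F2), an integral solution for $Az$ uses only columns of $F$.
Deleting the columns of $B$ from it leaves a sum in the class of $v$, so at
least $\kappa$ columns remain. \qed
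\end{proof}

\thmsens*
\begin{proof}
For the upper bound, note that $a^\top q\le\Delta\phi$ for all $a\in\cN$ and
$q\in S$. In particular $\Delta\phi\ge1$, and we may take
$\rho=\lceil\Delta\phi\rceil\le2\Delta\phi$. Let $b\ne b'$ be feasible, let
$\beta=\norm{b-b'}_\infty\ge1$, and let $x$ be a solution for $b$.
Claim~\ref{c:repair} applies with $\sigma=\rho\beta$. By~\eqref{e:twosided} and
$d\le d\rho\le R/2$, the resulting solution $y$ for $b'$ satisfies
\[
 \norm{x-y}_1\le2d\Delta(d\rho\beta+R)+d\beta\le4d\Delta R\beta
 \le64\,d^5\Delta^4\phi^3(\kappa+d)\,\beta .
\]

Next we show $\sens(A)\ge\phi$. Take $a\in\cN$ with $\norm a_1=\phi$ and a
column $p$ with $a^\top p=1$. Extend $p$ to a basis $B$ of $\R^d$ by columns on
which $a$ vanishes. Choose $w\in\{-1,1\}^d$ with $a^\top w=\phi$, and an
integer $t\ge1$ with $tw\in L(B)$. Let $x$ use each column of $B$ exactly $N$
times and no other column. For large $N$, the vector $b'=Ax-tw$ is feasible.
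Every solution $y$ for $b'$ has $y_p\le a^\top b'=N-t\phi$. Hence
$\norm{x-y}_1\ge t\phi=\phi\norm{Ax-b'}_\infty$.

Finally, suppose $\kappa\ge1$. Take $z$ from Claim~\ref{c:group} and put
$x=\lfloor z\rfloor$. Every integral solution for $Az$ has distance at least
$\kappa$ from $x$. Thus $Ax\ne Az$, while $\norm{Ax-Az}_\infty\le d\Delta$.
This gives $\sens(A)\ge\kappa/(d\Delta)$. \qed
\end{proof}

Both parameters are needed, even for polytopish ILPs. The sensitivity example
of~\cite{BJL} is the square matrix with $1$ on the diagonal and $\Delta$
directly below it. Its columns are independent, so $\kappa=0$. Its facet
normals are the rows of its inverse, so $\phi\ge\Delta^{d-1}$. To get the
opposite behavior, we exchange $1$ and $\Delta$ and append one column.

\begin{myclaim}\label{c:example}
Let $\Delta\ge2$ and $d\ge\Delta+2$. Let $T$ be the $d\times d$ matrix with
$\Delta$ on the diagonal, $1$ directly below it, and $0$ elsewhere. Then
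$A=(T\mid\one)$ is polytopish, $\phi(A)\le4$, and $\sens(A)\ge\Delta^d-1$.
\end{myclaim}
\begin{proof}
Let $u=T\lambda+t\one$ be an integral convex combination of the columns. If
$0<t<1$, then $u\ge\one$, and so
$d(1-t)\le\norm{T\lambda}_1\le(\Delta+1)(1-t)$, a contradiction. If $t=0$, then
$\norm u_1=\Delta+1-\lambda_d$, so $\lambda_d$ is integral. The equations
$u_i=\lambda_{i-1}+\Delta\lambda_i$ then show that $\lambda$ is integral. Hence
$u$ is always a column.

The vector $\mu=T^{-1}\one$ satisfies $\mu_1=1/\Delta$ and
$\mu_i=(1-\mu_{i-1})/\Delta$. By induction,
$(\Delta-1)/\Delta^2\le\mu_i\le1/\Delta$, and $\Delta^i\mu_i$ is an integer
congruent to $\pm1$ modulo $\Delta$. As $\mu>0$, the columns of $T$ generate
$\cone(S)$. The $i$th normal in $\cN$ is thus the $i$th row of $T^{-1}$ divided
by $\mu_i$. That row has $\ell_1$-norm $\sum_{j=1}^i\Delta^{-j}<1/(\Delta-1)$,
so $\phi\le\Delta^2/(\Delta-1)^2\le4$.

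Moreover, for $k\in\Z$, the vector $k\mu$ is integral if and only if $\Delta^d$
divides $k$. So $b=\Delta^d\one$ has a solution that avoids the last column,
while every solution for the feasible vector $b-\one$ uses it at least
$\Delta^d-1$ times. \qed
\end{proof}

\subsection{Sensitivity of the Edge Coloring ILP}\label{s:edge}
We turn the objective into a constraint. Let $d=m+1$, and let $A$ have the
columns
\[
 S=\{(M,1)\mid M\text{ is a matching of }G\}.
\]
They span $\R^d$, as the empty set and the single edges are matchings. If $k$
is the optimum for $b$, then the optimal colorings are exactly the non-negative
integral solutions of $Ax=(b,k)$.

We need two results from matching theory; see also~\cite{Schrijver}. As usual,
$\delta(U)$ is the set of edges leaving $U$, $E[U]$ is the set of edges inside
$U$, and $w(X)=\sum_{e\in X}w_e$.

\begin{proposition}[Edmonds~\cite{Edmonds}]\label{p:edmonds}
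\begin{enumerate}
\item[(i)] A vector $(w,k)$ lies in $\cone(S)$ if and only if the following
linear functions are non-negative at it: $w_e$ for $e\in E$, $k-w(\delta(v))$
for $v\in V$, and $\frac{|U|-1}{2}k-w(E[U])$ for odd $U\subseteq V$.
\item[(ii)] The perfect matching polytope of a loopless multigraph $H$ of even
order is given by $w\ge0$, $w(\delta(v))=1$ for all vertices $v$, and
$w(\delta(U))\ge1$ for all odd $U$ with $3\le|U|\le|V(H)|-3$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Lov\'asz~\cite{Lovasz}]\label{p:lovasz}
Let $H$ be a connected loopless multigraph in which every edge lies in a
perfect matching. If $w$ is an integral vector in the linear span of the
perfect matchings of $H$, then $2w$ is an integral combination of them.
\end{proposition}

The Petersen graph shows that the factor $2$ is necessary. We first check that
the same factor suffices on every face, including those cut out by odd sets.

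\begin{myclaim}\label{c:pmface}
Let $F$ be the set of perfect matchings in a face of the perfect matching
polytope of a loopless multigraph $H$. Then $2w\in L(F)$ for every integral
$w\in\lin(F)$.
\end{myclaim}
\begin{proof}
We use an elementary fact. Two non-empty finite lists of numbers with equal
sums are the row sums and column sums of some matrix. The matrix can be chosen
integral if the numbers are integral, and non-negative if they are
non-negative.

We proceed by induction on $|V(H)|$. Assume $F\ne\emptyset$, and delete all
edges that lie in no member of $F$. Call an odd set $U$ with
$3\le|U|\le|V(H)|-3$ \emph{tight} if every member of $F$ has exactly one edge
in $\delta(U)$.

Suppose that no set is tight. By Proposition~\ref{p:edmonds}(ii), $F$ then
consists of all perfect matchings. On each component,
Proposition~\ref{p:lovasz} expresses $2w$ as an integral combination of perfect
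matchings of that component. The coefficients sum to $2w(\delta(v))$ for any
vertex $v$ of the component. As $w\in\lin(F)$, this number is the same for all
vertices of $H$. The elementary fact lets us merge the combinations one
component at a time, which gives $2w\in L(F)$.

Now let $U$ be tight. Let $H_1$ and $H_2$ arise by contracting
$V(H)\setminus U$ and $U$, respectively, and deleting loops. Both have fewer
vertices than $H$. Write $u^i$ for the restriction of a vector $u$ to the edges
of $H_i$. Then $F_i=\{M^i\mid M\in F\}$ is a set of perfect matchings of $H_i$.
Call perfect matchings $N_1$ of $H_1$ and $N_2$ of $H_2$ \emph{compatible} if
they use the same edge of $\delta(U)$. In that case, $N_1\cup N_2$ is a perfect
matching of~$H$.

Suppose that, for $i=1,2$, the vector $u^i$ is written as a combination of a
set of perfect matchings that contains $F_i$, with zero coefficients allowed.
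For each $e\in\delta(U)$, both sets contain matchings through $e$, and on both
sides their coefficients sum to $u_e$. Applying the elementary fact for each
$e$, we write $u$ as a combination of unions of compatible pairs. The pairs
containing a given matching have total coefficient equal to its original one.
We call this \emph{gluing}. It preserves integrality or non-negativity, as
desired. Two observations complete the argument.

\emph{(a) If $N_1\in F_1$ and $N_2\in F_2$ are compatible, then
$N_1\cup N_2\in F$.} Write $N_1=M^1$ and $N_2=K^2$ with $M,K\in F$. As vectors,
$M+K=(M^1\cup K^2)+(K^1\cup M^2)$. Since $F$ is a face, both matchings on the
right belong to it.

\emph{(b) Each $F_i$ is the vertex set of a face.} By symmetry, let $i=1$. Let
$N$ be a vertex of the smallest face containing $F_1$, and let $u$ be the
average of the members of $F$. Then $u^1$ lies in the relative interior of that
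face. So it is a convex combination of perfect matchings in which $N$ has a
positive coefficient. Glue this with the expression of $u^2$ as the average of
the $M^2$, $M\in F$. We obtain a convex combination for $u$ in which some
perfect matching $K$ with $K^1=N$ has a positive coefficient. Then $K\in F$,
and so $N\in F_1$.

By (b) and the induction hypothesis, $2w^i\in L(F_i)$ for $i=1,2$. Gluing these
integral combinations and using (a) gives $2w\in L(F)$. \qed
\end{proof}

\begin{myclaim}\label{c:face}
For every face $F$ of $S$ and every integral $u\in\lin(F)$, we have
$2u\in L(F)$.
\end{myclaim}
\begin{proof}
Let $H$ consist of two copies of $G$ and an edge $vv'$ between the two copies
of each vertex $v$. Let $\iota(w,k)\in\R^{E(H)}$ equal $w$ on both copies of
$E$ and $k-w(\delta_G(v))$ on $vv'$. Fix a vertex $v_0$ of the first copy, and
for $f\in\R^{E(H)}$ let $\pi(f)=(f|_E,f(\delta_H(v_0)))$. Both maps are linear
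and preserve integrality, and $\pi\circ\iota$ is the identity. Further, $\iota$
maps columns to perfect matchings of $H$, and $\pi$ maps perfect matchings of
$H$ to columns.

The perfect matchings that $\pi$ maps into $F$ form the vertex set $\tilde F$
of a face, and $\iota(F)\subseteq\tilde F$. Claim~\ref{c:pmface} gives
$2\iota(u)\in L(\tilde F)$. Applying $\pi$ yields $2u\in L(F)$. \qed
\end{proof}

\begin{myclaim}\label{c:parameters}
We may take $\rho=\lfloor n/2\rfloor$, and we have $\kappa\le d+n$.
Consequently, $R\le d^5n^3$.
\end{myclaim}
\begin{proof}
On $S$, the functions in Proposition~\ref{p:edmonds}(i) take integral values in
$[0,n/2]$. Each $a\in\cN$ is therefore one of these functions divided by a
positive integer. This proves the first statement.

Consider a group $\Gamma=\Gamma(F,F',p)$. By (F3), one of the functions, say
$\ell$, has kernel $\lin(F')$ within $\lin(F)$. Put $h=\ell(p)$, so that
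$1\le h\le n/2$. Then $\ell$ induces a homomorphism $\Gamma\to\Z/h\Z$. If the
class of $u\in L(F)$ lies in its kernel, then $u-tp$ is an integral vector in
$\lin(F')$ for some $t\in\Z$. By Claim~\ref{c:face}, $2(u-tp)\in L(F')$, so the
class of $2u$ is zero. Doubling thus annihilates a subgroup of index at
most~$h$, and hence $|2\Gamma|\le h$.

The quotient $\Gamma/2\Gamma$ is a vector space over $\mathbb F_2$ of dimension
at most $d$, spanned by the columns of $F$. So every element of $\Gamma$ is a
sum of at most $d$ columns and an element of $2\Gamma$. The group $2\Gamma$ is
generated by the elements $2q$ with $q\in F$. A shortest sum of these
generators with a given value has distinct partial sums, so it has fewer than
$h$ terms. Altogether, $\kappa\le d+n$.

Since $n\le2m$, we get $\kappa+d\le4d$ and
$R\le2d^4(n/2)^3\cdot4d=d^5n^3$. \qed
\end{proof}

\thmedgesens*
\begin{proof}
Let $k$ and $k'$ be the optima for $b$ and $b'$, and let $\beta=\norm{b-b'}_1$.
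Inserting or deleting an edge changes the optimum by at most one, so
$|k-k'|\le\beta$. At $(b-b',k-k')$, each function in
Proposition~\ref{p:edmonds}(i) has absolute value at most
$\beta+\frac n2\beta\le n\beta$, and hence so does each $a\in\cN$. Given an
optimal $x$ for $b$, apply Claim~\ref{c:repair} to the right-hand side
$(b',k')$ with $\sigma=n\beta$. We obtain an optimal $y$ for $b'$ with
\[
 \norm{x-y}_1=2\norm{(x-y)^+}_1+k'-k\le2(dn\beta+R)+\beta\le2d^5n^3+3dn\beta .
\]

For the lower bound, let $n=2t+1$ with $t\ge3$. Take the path
\[
 u_t,\dots,u_1,o,v_1,\dots,v_t
\]
and add the \emph{rungs} $e_i=u_iv_i$ for $1\le i\le t$. In $b'$, the path
edges have multiplicity $1$ and the rungs have multiplicity $t$. Let $b$ arise
from $b'$ by deleting one copy of $e_1$. Two colors suffice for the path and
$t$ for the rungs, and $u_2$ has degree $t+2$ in both multigraphs. So both
optima equal $t+2$.

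Let $Q=\{e_1,\dots,e_t\}$. An optimal coloring for $b$ consists of the classes
\begin{align*}
 M_i&=(Q\setminus\{e_i,e_{i+1}\})\cup\{u_iu_{i+1},v_iv_{i+1}\}
   \quad(1\le i<t),\\
 M_t&=Q\setminus\{e_t\},
\end{align*}
together with $(Q\setminus\{e_1\})\cup\{ou_1\}$ and
$(Q\setminus\{e_1\})\cup\{ov_1\}$. Indeed, each path edge occurs once, $e_1$ is
missing from three classes, and every other rung is missing from two.

In $b'$, the set $U_i=\{o,u_1,v_1,\dots,u_i,v_i\}$ spans $i(t+2)$ edges, and a
matching contains at most $i$ of them. Every class of an optimal coloring for
$b'$ thus has exactly $i$ edges inside $U_i$. But $M_i$ has only $i-1$. So all
of $M_1,\dots,M_t$ must be replaced, and the distance is at least $2t=n-1$.
\qed
\end{proof}

\begin{remark}\label{r:objective}
No bound that ignores the objective can give Theorem~\ref{t:edgesens}. If $G$
consists of $m$ disjoint edges, then every $0/1$ vector is a column of $A_G$.
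For even $m$, consider the block bidiagonal matrix with $2\times2$ identity
blocks on the diagonal and $2\times2$ all-ones blocks below it. As
in~\cite{BJL}, give its columns cost $0$ and all other columns cost $1$. The
right-hand sides $(1,1,2,2,4,4,8,8,\dots)$ and $(0,0,2,2,4,4,8,8,\dots)$ have
the unique optima $(1,1,0,0,4,4,0,0,\dots)$ and $(0,0,2,2,0,0,8,8,\dots)$ on
these columns. Their distance is at least $2^{m/2}$.
\end{remark}

Claim~\ref{c:repair} also connects different colorings of the same multigraph.

\begin{corollary}\label{cor:toric}
Any two decompositions of $b\in\Z^E_{\ge0}$ into $k$ matchings are connected by
a sequence of such decompositions in which each step replaces $O(m^5n^3)$
matchings. Hence the toric ideal of the matching polytope of $G$ is generated
in degree $O(m^5n^3)$.
\end{corollary}
\begin{proof}
We show by induction on $k$ that steps replacing at most $d\rho+R$ matchings
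suffice. The case $k=0$ is trivial. Let $Ax=Ay=(b,k)$ with $k\ge1$, and let $p$
be a column used by $y$. Then $Ax-p$ is feasible. Claim~\ref{c:repair} with
$\sigma=\rho$ gives a solution for it that gives up at most $d\rho+R$ columns
of $x$. Adding $p$ to this solution, we reach in one step a solution for
$(b,k)$ that shares $p$ with $y$. Keep this copy of $p$ and apply the induction
hypothesis to the rest. The second statement follows because moves that connect
the solutions for every right-hand side yield binomials that generate the toric
ideal~\cite[Theorem~3.1]{DS}. \qed
\end{proof}

\section{Proximity of ILPs}
Rounding a fractional solution down leaves a remainder in $\cone(S)$. This is
the case $\sigma=0$ of Claim~\ref{c:repair}, and both proximity bounds follow
from it.

\subsection{Proximity of General ILPs}

\thmprox*
\begin{proof}
The vector $z$ in Claim~\ref{c:group} has linearly independent support, so it
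is a vertex of the relaxation for $Az$. Its distance from every integral
solution is at least $\kappa$.

For the upper bound, let $\rho=\lceil\Delta\phi\rceil$. Let $b$ be feasible and
let $z$ be a vertex of its relaxation. Then
$\norm{z-\lfloor z\rfloor}_1\le d$ and $b-A\lfloor z\rfloor\in\cone(S)$.
Claim~\ref{c:repair} with $x=\lfloor z\rfloor$ and $\sigma=0$ yields an
integral solution $y$ for $b$ with $\norm{(z-y)^+}_1\le R+d$.
By~\eqref{e:twosided},
\[
 \norm{z-y}_1\le2d\Delta(R+d)\le4d\Delta R\le64\,d^5\Delta^4\phi^3(\kappa+d),
\]
as required. \qed
\end{proof}

\subsection{Proximity of the Edge Coloring ILP}
We return to the matrix $A$ of Section~\ref{s:edge}, with $d=m+1$ and
$R\le d^5n^3$.

\thmedgeprox*
\begin{proof}
First let $z$ be an optimal fractional solution with at most $d$ non-integral
entries. This includes all optimal vertices. Let $k^*=\norm z_1$, and let $k$
be the integral optimum. Rounding $z$ up and deleting surplus edges from the
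matchings shows that $k^*\le k\le k^*+d$. The empty matching gives the column
$(0,1)$, so
\[
 (b,k)-A\lfloor z\rfloor=A(z-\lfloor z\rfloor)+(k-k^*)(0,1)\in\cone(S).
\]
Claim~\ref{c:repair} with $\sigma=0$ yields an optimal integral solution $y$
with $\norm{(z-y)^+}_1\le R+d$. Hence
\[
 \norm{z-y}_1=2\norm{(z-y)^+}_1+k-k^*\le2d^5n^3+3d .
\]

Now let $z$ be any optimal fractional solution. Choose a vertex $z'$ of the
polytope
$\{\zeta\mid A\zeta=Az,\ \lfloor z\rfloor\le\zeta\le\lceil z\rceil\}$. It has
at most $d$ non-integral entries, and it is optimal because the last row of $A$
is the objective. Since $\norm{z-z'}_\infty\le1$, the first part gives an
optimal integral solution within $\ell_\infty$-distance $2d^5n^3+3d+1$ of~$z$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} Aliev, I., Henk, M.: Feasibility of integer knapsacks.
SIAM J. Optim. 20(6) (2010)

\bibitem{BJL} Berndt, S., Jansen, K., Lassota, A.: Tightness of sensitivity and
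proximity bounds for integer linear programs. In: SOFSEM 2021.
arXiv:2010.09255

\bibitem{CKPW} Celaya, M., Kuhlmann, S., Paat, J., Weismantel, R.: Proximity
and flatness bounds for linear integer optimization. Math. Oper. Res.,
doi:10.1287/moor.2022.0335

\bibitem{CJZ} Chen, G., Jing, G., Zang, W.: Proof of the Goldberg--Seymour
conjecture on edge-colorings of multigraphs. arXiv:1901.10316

\bibitem{CGST} Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E.:
Sensitivity theorems in integer linear programming. Math. Program. 34,
251--264 (1986)

\bibitem{DS} Diaconis, P., Sturmfels, B.: Algebraic algorithms for sampling
from conditional distributions. Ann. Statist. 26(1) (1998)

\bibitem{Edmonds} Edmonds, J.: Maximum matching and a polyhedron with
0,1-vertices. J. Res. Nat. Bur. Standards 69B, 125--130 (1965)

\bibitem{EW} Eisenbrand, F., Weismantel, R.: Proximity results and faster
algorithms for integer programming using the Steinitz lemma. ACM Trans.
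Algorithms 16(1) (2020)

\bibitem{GH} Garber, D., Hazan, E.: A linearly convergent variant of the
conditional gradient algorithm under strong convexity, with applications to
online and stochastic optimization. SIAM J. Optim. 26(3) (2016)

\bibitem{GR} Goemans, M.X., Rothvoss, T.: Polynomiality for bin packing with a
constant number of item types. J. ACM 67(6) (2020)

\bibitem{Gomory} Gomory, R.E.: Some polyhedra related to combinatorial
problems. Linear Algebra Appl. 2 (1969)

\bibitem{GMP} Gribanov, D., Malyshev, D., Pardalos, P.: Diagonal Frobenius
number via Gomory's relaxation and discrepancy. arXiv:2509.05629

\bibitem{Holyer} Holyer, I.: The NP-completeness of edge-coloring.
SIAM J. Comput. 10(4) (1981)

\bibitem{HT} Ho\c{s}ten, S., Thomas, R.R.: Gomory integer programs.
Math. Program. 96 (2003)

\bibitem{JK} Jansen, K., Klein, K.-M.: About the structure of the integer cone
and its application to bin packing. arXiv:1604.07286

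\bibitem{Katthaen} Katth\"an, L.: Non-normal affine monoid algebras.
Manuscripta Math. 146 (2015)

\bibitem{Wheels} Kempe equivalence on odd wheels and unbounded generator
degrees for toric ideals of matching polytopes. Preprint, arXiv:2612.45005

\bibitem{Khovanskii} Khovanskii, A.G.: Newton polyhedron, Hilbert polynomial,
and sums of finite sets. Funct. Anal. Appl. 26 (1992)

\bibitem{KX} Kuhlmann, S., Xu, L.: Sharp proximity bounds for integer programs
with few rows. arXiv:2611.14052

\bibitem{LPSX} Lee, J., Paat, J., Stallknecht, I., Xu, L.: Improving proximity
bounds using sparsity. arXiv:2001.04659

\bibitem{Lovasz} Lov\'asz, L.: Matching structure and the matching lattice.
J. Combin. Theory Ser. B 43, 187--222 (1987)

\bibitem{MMOT} Mori, K., Motomura, R., Ohsugi, H., Tsuchiya, A.: Toric ideals
of matching polytopes and edge colorings. arXiv:2501.19209

\bibitem{SK} Sadeh, Y., Kaplan, H.: Beyond Vizing chains: improved recourse in
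dynamic edge coloring. arXiv:2602.09497

\bibitem{SSS} Sanders, P., Sivadasan, N., Skutella, M.: Online scheduling with
bounded migration. Math. Oper. Res. 34(2) (2009)

\bibitem{Schrijver} Schrijver, A.: Combinatorial Optimization: Polyhedra and
Efficiency. Springer (2003)

\end{thebibliography}
\end{document}
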